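# The exponential rate of ill-conditionedness of discrete Gabor phase retrieval

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast the stability constant of discrete Gabor phase retrieval grows in odd dimension $L$. For the periodised Gaussian window of width $\sqrt{L/\alpha}$, with $\alpha\geq1$ fixed, we prove the lower bound $\mathrm e^{\kappa(\alpha)L}$ up to a power of $L$, where $\kappa(\alpha)$ is an explicit integral of the Green function of a torus. The rate $\kappa(\alpha)$ is strictly larger than the one obtained from the known adversarial examples, and it is at least $\kappa(1)=0.4628\ldots$.**

**We prove a matching upper bound for all signals when $\alpha\geq4$, and for even signals for every $\alpha\geq1$. For arbitrary signals and $1\leq\alpha<4$, a gap remains. For a class of windows of fixed width, which contains the Gaussians of Alaifari and Wellershoff, we determine the stability constant in large odd dimensions up to a constant factor.**

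***Index Terms*—Phase retrieval, short-time Fourier transform, theta functions, potential theory**

## I. Introduction and basic notions

*Gabor phase retrieval* asks for a signal $\mathbf x\in\mathbb C^L$, up to global phase, given the magnitudes of its short-time Fourier transform. In infinite dimensions, phase retrieval from frame coefficients is never uniformly stable [7]. For the Gabor transform, two distant Gaussian bumps show that the instability is severe [2].

The authors of [3] carried this example over to $\mathbb C^L$. Using the signals $\boldsymbol\delta_0\pm\boldsymbol\delta_{\lfloor L/2\rfloor}$, they proved that the stability constants of bounded, exponentially decaying windows grow at least exponentially in $L$ (theorem 7 in [3]). This leaves open how large the constants are, and whether such examples are the worst ones.

For the Gaussian of width $\sqrt{L/\alpha}$, the signals of [3] give the exponential rate $\pi\alpha/8$ as a lower bound. The standard upper bound comes from dividing by the ambiguity function of the window [4], [6], and has the rate $\pi(\alpha+\alpha^{-1})/8$. We know of no better bounds. Related work treats locally supported measurements [14], stability at individual signals [5], [9], [11], and windows designed to be well-conditioned [15], [18].

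In section II, we improve both rates for every fixed $\alpha\geq1$ and odd $L$. We find the exact rate for $\alpha\geq4$, and on even signals for all $\alpha\geq1$. For $\alpha=1$ and arbitrary signals, the interval of possible rates shrinks from $[0.392,0.786]$ to $[0.462,0.554]$. In section III, we give two-sided estimates for a class of windows covered by [3]. The remainder of this section collects the notions that we need.

Several of our tools come from earlier work. The description of Gaussian Gabor transforms by theta functions can be found in [1]. Extending a squared modulus to two complex variables is a familiar device in phase retrieval, see [10]. Our lower bound is a torus analogue of the potential-theoretic study of small products of polynomials [17]. The two-point maximum principle in lemma 10 is modelled on coupling by reflection [16].

### A. The discrete Gabor transform

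Vectors are indexed modulo $L$. As in [3], the measurements of $\mathbf x$ with window $\boldsymbol\phi$ are

$$M_{\boldsymbol\phi}[\mathbf x](m,n):=\frac1L\Big|\sum_{\ell=0}^{L-1}\mathbf x(\ell)\overline{\boldsymbol\phi(\ell-m)}\mathrm e^{-2\pi\mathrm i\ell n/L}\Big|^2,\qquad m,n=0,\dots,L-1.$$

For $Z\in\mathbb C^{L\times L}$, let $A_Z(j,k):=\sum_{\ell=0}^{L-1}Z(\ell,\ell-k)\mathrm e^{-2\pi\mathrm ij\ell/L}$. The ambiguity function relation (lemma 2.2 in [4]) and Plancherel's theorem give the following.

**Lemma 1** *For $Z=\mathbf x\mathbf x^*-\mathbf y\mathbf y^*$, with sums over $j,k$ modulo $L$,*

$$\|M_{\boldsymbol\phi}[\mathbf x]-M_{\boldsymbol\phi}[\mathbf y]\|_{\mathrm F}^2=\frac1{L^2}\sum_{j,k}|A_Z(j,k)|^2|A_{\boldsymbol\phi\boldsymbol\phi^*}(j,k)|^2,\qquad\sum_{j,k}|A_Z(j,k)|^2=L\|Z\|_{\mathrm F}^2.$$

**Remark 2 (On even dimensions)** If $L$ is even and $\boldsymbol\phi$ is real, then $\boldsymbol\delta_0\pm\mathrm i\boldsymbol\delta_{L/2}$ have the same measurements, so no stability estimate holds. A similar parity effect appears in [12]. From now on, $L=2N+1\geq3$ is odd.

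### B. Gaussian windows and the torus

For $\alpha>0$, define

$$\mathbf g_\alpha(\ell):=\sum_{p\in\mathbb Z}\mathrm e^{-\pi\alpha(\ell+pL)^2/L}.$$

The unitary discrete Fourier transform maps $\mathbf g_\alpha$ to $\alpha^{-1/2}\mathbf g_{1/\alpha}$. Applied to both signal and window, it only permutes the measurements. We may therefore take $\alpha\geq1$.

Write $z=s+\mathrm it$, $\lambda:=2\pi L/\alpha$ and $\mathbb T:=\mathbb C/(\alpha\mathbb Z+\mathrm i\mathbb Z)$. To $\mathbf x\in\mathbb C^L$ we associate

$$X(z):=\sum_{\ell\in\mathbb Z}\mathbf x(\ell)\mathrm e^{-\pi\alpha(\ell-Ls/\alpha)^2/L}\mathrm e^{2\pi\mathrm i\ell t}=\mathrm e^{-\lambda s^2/2}\Theta(z).\tag{1}$$

Here $\Theta(z)=\sum_\ell\mathbf x(\ell)\mathrm e^{-\pi\alpha\ell^2/L+2\pi\ell z}$ is entire and satisfies

$$\Theta(z+\mathrm i)=\Theta(z),\qquad\Theta(z+\alpha)=\mathrm e^{\pi\alpha L+2\pi Lz}\Theta(z).\tag{2}$$

Comparing Fourier coefficients shows that every entire solution of (2) comes from a unique $\mathbf x$. The function $|X|$ is defined on $\mathbb T$, satisfies $\Delta\log|X|\geq-\lambda$, and

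$$M_{\mathbf g_\alpha}[\mathbf x](m,n)=L^{-1}\big|X\big((\alpha m-\mathrm in)/L\big)\big|^2.\tag{3}$$

The signal is *even*, meaning $\mathbf x(-\ell)=\mathbf x(\ell)$, exactly when $X$ is even.

Let $G$ be the *Green function* of $\mathbb T$, so that $-\Delta G=\delta_0-1/\alpha$ and $\int_{\mathbb T}G=0$. For $|s|\leq\alpha$,

$$G(z)=\frac{s^2-\alpha|s|}{2\alpha}+\frac\alpha{12}-\frac1{2\pi}\sum_{j\in\mathbb Z}\log\big|1-\mathrm e^{-2\pi(|s+j\alpha|+\mathrm it)}\big|.\tag{4}$$

**Definition 3** *Let $h_{a,b}:=G(\cdot-a)-G(\cdot-b)$ and $b_0:=(\alpha+\mathrm i)/2$. We set*

$$\kappa(\alpha):=\frac{2\pi}\alpha\int_{\mathbb T}|h_{0,b_0}|,\qquad S(\alpha):=\frac4{\pi^2\alpha}\sum_{n=0}^\infty\frac{(-1)^n}{(2n+1)^3\cosh((2n+1)\pi\alpha/2)}.$$

**Lemma 4** *Let $\alpha\geq1$.*

i. *For all $a,b\in\mathbb T$, we have $\lambda\int_{\mathbb T}|h_{a,b}|\leq\kappa(\alpha)L$.*

ii. *$\kappa(\alpha)>\pi\alpha/8$.*

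iii. *$\kappa(\alpha)\geq\kappa(1)=\pi/4-2S(1)=0.4628\ldots$, with equality only for $\alpha=1$.*

**Proof** The heat kernel of $\mathbb T$ is a product of two heat kernels of circles. Integrating it in time shows that $G$ is even in $s$ and in $t$, and strictly decreasing in each variable on $[0,\alpha/2]\times[0,1/2]$.

i. With $E_r:=\{G>r\}$, the layer cake formula gives

$$\int_{\mathbb T}|h_{0,b}|=2\int_{\mathbb R}\big(|E_r|-|E_r\cap(E_r+b)|\big)\,\mathrm dr.$$

All horizontal and vertical sections of $E_r$ are centred arcs. Two centred arcs overlap least when one is turned by half the circle. Hence the integral does not decrease if we replace first $\Re b$ by $\alpha/2$ and then $\Im b$ by $1/2$.

ii. Let $h:=h_{0,b_0}$ and $f:=\operatorname{sgn}\cos(2\pi s/\alpha)$. The function $G*f$ is piecewise quadratic in $s$ and equals $\pm\alpha^2/32$ at $0$ and $b_0$. Thus $\int|h|\geq\int hf=\alpha^2/16$. The inequality is strict, because $h(\alpha/4)=G(\alpha/4)-G(\alpha/4+\mathrm i/2)>0$ while $f$ changes sign at $\alpha/4$.

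iii. Now let $f:=\operatorname{sgn}(\cos(2\pi s/\alpha)+\cos2\pi t)$, which is a product of two square waves. Its non-zero Fourier coefficients lie at $k=(\frac{m+n}2,\frac{m-n}2)$ with $m,n$ odd. They equal $d_md_n$, where $d_m:=2\sin(\pi m/2)/(\pi m)$. The coefficients of $G$ are $(4\pi^2(k_1^2/\alpha+\alpha k_2^2))^{-1}$. Put $\beta:=\alpha+\alpha^{-1}\geq2$. Symmetrising in $k_1,k_2$ gives

$$\kappa(\alpha)\geq\frac{2\pi}\alpha\int hf=\frac1{2\pi}\sum_{m,n\text{ odd}}d_md_n\frac{\beta|k|^2}{(k_1^2-k_2^2)^2+\beta^2k_1^2k_2^2}.\tag{5}$$

The $\beta$-derivative of the last fraction is $1$ if $|m|=|n|=1$. In general its modulus is at most $|k|^{-2}\leq|mn|^{-1}$. So the derivative of the sum is at least $16\pi^{-2}(2-\pi^4/64)>0$.

For $\alpha=1$, the function $h$ is odd under reflection in each side of the square $|s|+|t|<1/2$. The maximum principle gives $\operatorname{sgn}h=f$, so (5) is an equality. By the same symmetry, $G*f$ vanishes on the boundary of this square, and inside it has Laplacian $-1$. Separation of variables gives

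$$(G*f)(0)=-(G*f)(b_0)=\frac1{16}-\frac{S(1)}{2\pi},$$

and the value of $\kappa(1)$ follows. □

## II. The rate of ill-conditionedness for Gaussian windows

The inequality defining the stability constant in [3] is linear in the signals on one side and quadratic on the other, so it needs a normalisation. We use the homogeneous version.

**Definition 5 (Stability constant)** *The* stability constant *$c_L(\boldsymbol\phi)$ is the smallest $c\in(0,\infty]$ such that all $\mathbf x,\mathbf y\in\mathbb C^L$ satisfy*

$$\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}\leq c\,\|M_{\boldsymbol\phi}[\mathbf x]-M_{\boldsymbol\phi}[\mathbf y]\|_{\mathrm F}.$$

*We define $c_L^{\mathrm{ev}}(\boldsymbol\phi)\leq c_L(\boldsymbol\phi)$ in the same way, using only even signals.*

One may instead restrict the definition of [3] to unit vectors. The resulting constant $c_L'$ satisfies $c_L'\leq c_L\leq CLc_L'$, so it has the same exponential rate. Indeed, for unit vectors the ratio of $\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}$ to $\inf_\theta\|\mathbf x-\mathrm e^{\mathrm i\theta}\mathbf y\|_2$ lies in $[1,\sqrt2]$. The cost of rescaling two signals to equal norm is controlled by the identity $\sum_{m,n}M_{\boldsymbol\phi}[\mathbf x](m,n)=\|\mathbf x\|_2^2\|\boldsymbol\phi\|_2^2$.

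**Theorem 6 (Main Result)** *There is an absolute constant $C$ with the following property. Let $L\geq3$ be odd, $1\leq\alpha\leq L$ and $\mathcal E:=\alpha+\log L$.*

i. *We have $\log c_L(\mathbf g_\alpha)\geq\log c_L^{\mathrm{ev}}(\mathbf g_\alpha)\geq\kappa(\alpha)L-C\mathcal E$.*

ii. *If $\alpha\geq4$, then*
$$|\log c_L(\mathbf g_\alpha)-\kappa(\alpha)L|\leq C\mathcal E.$$

iii. *We have $|\log c_L^{\mathrm{ev}}(\mathbf g_\alpha)-\kappa(\alpha)L|\leq C\mathcal E$.*

iv. *We have $\log c_L(\mathbf g_\alpha)\leq(\pi\alpha/8+S(\alpha))L+C\mathcal E$.*

For fixed $\alpha$, items ii and iii determine the constants up to powers of $L$. For $\alpha=1$, item i raises the lower rate from $0.392\ldots$ to $0.462\ldots$. For $\alpha\geq4$, we have $0<\kappa(\alpha)-\pi\alpha/8<4\cdot10^{-4}$, so there most of the gain is in the upper bound. We have not been able to prove item ii for $1\leq\alpha<4$.

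**Remark 7 (On periodisation)** For $L$ above an absolute constant, the theorem also holds for the sampled window $\mathrm e^{-\pi\alpha\ell^2/L}$, $|\ell|\leq N$. By lemma 1, this change of window alters $1/c_L$ and $1/c_L^{\mathrm{ev}}$ by at most $L^{O(1)}\mathrm e^{-\pi\alpha L/4}$. This is negligible by item iv, since $S(\alpha)<0.17$.

Throughout the proof, $1\leq\alpha\leq L$ and all implied constants are absolute.

### A. The adversarial signals

We construct two transforms whose product is uniformly small, by making one grow wherever the other decays.

**Lemma 8** *Let $\psi:\mathbb T\to\mathbb R$ have mean zero and satisfy $|\Delta\psi|\leq1$. Let $p,q\in\mathbb T$ be at distance at least $1/L$. Then there is a function $F$ of the form (1) with*

$$|F(p)|=1,\qquad F(q)=0,\qquad|F|\leq\mathrm e^{\lambda(\psi-\psi(p))+O(\mathcal E)}.$$

**Proof** By (4), we have $G(z)=-\frac1{2\pi}\log\min\{1,\operatorname{dist}(z,0)\}+O(\alpha)$ and $\|\nabla G\|_{L^1}=O(\alpha)$. Hence $\psi=O(\alpha^2)$ and $\nabla\psi=O(\alpha)$. In particular, $\lambda\psi/L=O(\alpha)$, and $\lambda\psi$ varies by $O(1)$ on discs of radius $1/L$. The weight

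$$\varphi:=\lambda s^2+2(1-3/L)\lambda\psi-4\pi G(\cdot-p)-4\pi G(\cdot-q)$$

satisfies $\Delta\varphi\geq6\lambda/L-8\pi/\alpha=4\pi/\alpha$.

We use Hörmander's theorem [13], in its version for line bundles with singular weights [8]. In our situation it says the following. If $f$ obeys (2) and $\int_{\mathbb T}|f|^2\mathrm e^{-\varphi}<\infty$, then some $v$ obeying (2) satisfies

$$\bar\partial v=f,\qquad\int_{\mathbb T}|v|^2\mathrm e^{-\varphi}\leq\frac\alpha\pi\int_{\mathbb T}|f|^2\mathrm e^{-\varphi}.$$

Choose a cutoff with gradient $O(L)$ which equals $1$ for $|z-p|\leq1/(4L)$ and $0$ for $|z-p|\geq1/(2L)$. Multiply it by $\exp(\lambda z\Re p-\lambda(\Re p)^2/2)$ and extend the product by (2) to a function $\Theta_0$. Then $|\Theta_0|\mathrm e^{-\lambda s^2/2}\leq1$, with equality at $p$. The support of $\bar\partial\Theta_0$ stays at distance at least $1/(4L)$ from $p$ and $q$, so

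$$\int_{\mathbb T}|\bar\partial\Theta_0|^2\mathrm e^{-\varphi}\leq\mathrm e^{-2\lambda\psi(p)+O(\mathcal E)}.$$

Let $v$ be the solution for $f=\bar\partial\Theta_0$. It is holomorphic near $p$ and $q$, and it vanishes at both points because $\mathrm e^{-\varphi}$ is not integrable there. Thus $F:=(\Theta_0-v)\mathrm e^{-\lambda s^2/2}$ has the form (1) and the required values at $p$ and $q$. Since $\varphi\leq\lambda s^2+2\lambda\psi+O(\alpha)$,

$$\int_{\mathbb T}|F|^2\mathrm e^{-2\lambda(\psi-\psi(p))}\leq\mathrm e^{O(\mathcal E)}.$$

Finally, $|F(z)|^2\mathrm e^{\lambda|z-z_0|^2/2}$ is subharmonic. The mean value inequality on $|z-z_0|\leq1/L$ gives the pointwise bound at any $z_0$. □

**Proof of theorem 6.i** The function $h:=h_{0,b_0}$ is even and changes sign under translation by $b_0$. So $\psi:=G*\operatorname{sgn}h$ is even, $-\Delta\psi=\operatorname{sgn}h$, and

$$\lambda(\psi(0)-\psi(b_0))=\lambda\int|h|=\kappa(\alpha)L.$$

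Put $p_1:=1/L$ and $p_2:=b_0+1/L$. Apply lemma 8 to $(\psi,p_1,-p_1)$ and to $(-\psi,p_2,-p_2)$, and replace each resulting function $F$ by $F(z)+F(-z)$. We obtain even functions $F_1,F_2$ with $|F_j(p_j)|=1$ and

$$\sup|F_1F_2|\leq\mathrm e^{-\kappa(\alpha)L+O(\mathcal E)}.$$

By (1), the corresponding even signals $\mathbf u,\mathbf v$ have norm at least $(1+\sqrt L)^{-1}$. Multiply $\mathbf v$ by a phase factor so that $(\mathbf u,\mathbf v)$ is real, and set $\mathbf x:=\mathbf u+\mathbf v$ and $\mathbf y:=\mathbf u-\mathbf v$. Then

$$\|\mathbf x\mathbf x^*-\mathbf y\mathbf y^*\|_{\mathrm F}=2\|\mathbf u\mathbf v^*+\mathbf v\mathbf u^*\|_{\mathrm F}\geq2\sqrt2\,\|\mathbf u\|_2\|\mathbf v\|_2.$$

On the other hand, (3) gives $\|M_{\mathbf g_\alpha}[\mathbf x]-M_{\mathbf g_\alpha}[\mathbf y]\|_{\mathrm F}\leq4\sup|F_1F_2|$. □

### B. Two kernels and a first upper bound

Let $\mathbf x,\mathbf y$ have transforms $X,Y$, and put $Z:=\mathbf x\mathbf x^*-\mathbf y\mathbf y^*$. Define

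$$H(z,w):=X(z)\overline{X(w)}-Y(z)\overline{Y(w)},\qquad K(z,w):=X(z)Y(w)-Y(z)X(w).$$

Their moduli are defined on $\mathbb T\times\mathbb T$. Up to the Gaussian factors in (1), $H$ is holomorphic in $(z,\bar w)$ and $K$ is holomorphic in $(z,w)$. We first show that the measurements control $H$ on the whole diagonal. This is where the oddness of $L$ enters.

**Lemma 9** *We have $\sup_z|H(z,z)|\leq10\alpha L\,\|M_{\mathbf g_\alpha}[\mathbf x]-M_{\mathbf g_\alpha}[\mathbf y]\|_{\mathrm F}$.*

**Proof** Let $\gamma_1(j):=\mathrm e^{-\pi j^2/(2\alpha L)}$ and $\gamma_2(k):=\mathrm e^{-\pi\alpha k^2/(2L)}$. For $z=\alpha\sigma-\mathrm i\tau$, a Gaussian integral yields the Fourier series

$$H(z,z)=\sum_{j,k\in\mathbb Z}a(j,k)\gamma_1(j)\gamma_2(k)\mathrm e^{2\pi\mathrm i(j\sigma-k\tau)},\qquad a(j,k):=\frac{\mathrm e^{\pi\mathrm ijk/L}A_Z(j,k)}{\sqrt{2\alpha L}}.$$

As $L$ is odd, $a(j+pL,k+qL)=(-1)^{pk+qj+pq}a(j,k)$.

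Fix $|j|,|k|\leq N$. Let $E_1$ and $O_1$ be the sums of $\gamma_1(j+pL)$ over even and odd $p$. Define $E_2$ and $O_2$ likewise from $\gamma_2(k+qL)$. The discrete Fourier coefficient of the samples of $H(z,z)$ at $(\sigma,\tau)\in L^{-1}\mathbb Z^2$ is $a(j,k)\Gamma(j,k)$, where

$$\Gamma=E_2\big(E_1+(-1)^kO_1\big)+(-1)^jO_2\big(E_1-(-1)^kO_1\big)\geq(E_1+O_1)E_2\Big(\frac{E_1-O_1}{E_1+O_1}-\frac{O_2}{E_2}\Big).$$

Jacobi's triple product, together with $L-2|j|\geq1$ and $1\leq\alpha\leq L$, gives

$$\frac{E_1-O_1}{E_1+O_1}=\prod_{n\geq1}\prod_\pm\tanh\frac{\pi((2n-1)L\pm2j)}{4\alpha}\geq\tanh\frac\pi{4\alpha}\prod_{n\geq1}\tanh\frac{\pi n}4\geq\frac{0.38}\alpha.$$

The numbers $q^2L+2qk$ with $q$ odd, listed in increasing order, are at least $1,3,5,\dots$. Therefore

$$\frac{O_2}{E_2}\leq\sum_{q\text{ odd}}\mathrm e^{-\pi\alpha(q^2L+2qk)/2}\leq\frac1{2\sinh(\pi\alpha/2)}\leq\frac{0.22}\alpha.$$

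It follows that $(E_1+O_1)(E_2+O_2)\leq10\alpha\Gamma$, and so $\sup|H(z,z)|\leq10\alpha\sum_{|j|,|k|\leq N}|a\Gamma|$. By (3) and Parseval's identity, the $\ell^2$-norm of these $L^2$ coefficients is $\|M_{\mathbf g_\alpha}[\mathbf x]-M_{\mathbf g_\alpha}[\mathbf y]\|_{\mathrm F}$. The Cauchy–Schwarz inequality finishes the proof. □

By (1), $Z(\ell,\ell')$ is a Fourier coefficient of $H$ on the set $\Re z=\alpha\ell/L$, $\Re w=\alpha\ell'/L$. Thus $\|Z\|_{\mathrm F}\leq L\sup|H|$. By lemma 9 and homogeneity, the upper bounds in theorem 6 follow from the same bounds for $\log\sup|H|$ under the assumption

$$|H(z,z)|\leq1\qquad\text{for all }z.\tag{6}$$

We assume (6) for the rest of this section. Expanding both sides shows that $|K(z,w)|^2=|H(z,w)|^2-H(z,z)H(w,w)$. Hence

$$\big||K|^2-|H|^2\big|\leq1,\qquad\big||K|-|H|\big|\leq1.\tag{7}$$

This relation uses that $Z$ has rank at most two, which division by the ambiguity function ignores.

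On $Q:=[0,\alpha]\times[0,1]$, define

$$\Psi(s+\mathrm it):=\frac{s(\alpha-s)}4+W(s,t),\qquad W(s,t):=\frac2{\pi^3}\sum_{k\geq1\text{ odd}}\frac{\sin(k\pi t)\cosh(k\pi(s-\alpha/2))}{k^3\cosh(k\pi\alpha/2)}.$$

The function $W$ is harmonic. It vanishes on the horizontal sides and equals $t(1-t)/4$ on the vertical sides. In particular, $\Psi\geq0$ and $\Delta\Psi=-1/2$.

**Lemma 10** *If $z-w\in Q$, then $|K(z,w)|\leq2\mathrm e^{\lambda\Psi(z-w)}$.*

**Proof** Fix $z_0\in\mathbb C$ and write $\zeta=s+\mathrm it$. The function

$$\log|H(z_0+\zeta/2,z_0-\bar\zeta/2)|-\lambda s(\alpha-s)/4$$

is subharmonic and bounded above on the strip $0\leq s\leq\alpha$. By (6), it is non-positive on the boundary, and hence throughout the strip. The same argument applies to $\log|H(z_0+\zeta/2,z_0+\bar\zeta/2)|-\lambda t(1-t)/4$ on $0\leq t\leq1$. By periodicity, $|H(z,w)|\leq\mathrm e^{\lambda\Psi(z-w)}$ whenever $z-w\in\partial Q$.

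By (7), the subharmonic function $\log|K(z_0+\zeta/2,z_0-\zeta/2)|-\lambda\Psi(\zeta)$ is then at most $\log2$ on $\partial Q$. The maximum principle extends this bound to $Q$. □

**Proof of theorem 6.iv** The function $-2W_{tt}$ is the harmonic measure of the vertical sides of $Q$, so it takes values in $[0,1]$. Hence $\Psi_{tt}=W_{tt}\leq0$ and $\Psi_{ss}=-\frac12-W_{tt}\leq0$. By symmetry, $\Psi$ is largest at $b_0$, where $\lambda\Psi(b_0)=(\pi\alpha/8+S(\alpha))L$. Now apply lemma 10 and (7). □

### C. The sharp upper bounds

For even signals, the torus can be replaced by a sphere, on which any two points are exchanged by a reflection.

**Proof of theorem 6.iii** Let $X,Y$ be even and $a,b\in\mathbb T$. We show that $\log|H(a,b)|\leq\kappa(\alpha)L$. By (6), we may assume $a\neq\pm b$. Let $h:=\frac12(h_{a,b}+h_{-a,-b})$. A suitable Möbius transform $P$ of the Weierstrass function of $\mathbb T$ has zeros $\pm a$ and poles $\pm b$, and satisfies $h=-\frac1{4\pi}\log|P|$.

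For $|\zeta|\leq1$, set $\Phi(\zeta):=\log|H(z,w)|$, where $P(z)=\zeta$ and $P(w)=1/\bar\zeta$. This is well defined by evenness. On the unit circle we have $w=\pm z$, and so $\Phi\leq0$. Away from finitely many points,

$$\Delta\Phi\geq-\lambda\rho,\qquad\rho:=|\mathrm dz/\mathrm d\zeta|^2+|\mathrm dw/\mathrm d\bar\zeta|^2.$$

The singularities of $\rho$ are of order at most $|\zeta-\zeta_0|^{-1}$, so its Green potential in the disc is continuous. The exceptional points are removable because $\mathrm e^\Phi$ is continuous. The maximum principle and the two-to-one substitution $\zeta=P(z)$ give

$$\log|H(a,b)|=\Phi(0)\leq\frac\lambda{2\pi}\int_{|\zeta|<1}\rho(\zeta)\log\frac1{|\zeta|}=\lambda\int_{\mathbb T}|h|.$$

By lemma 4.i and the triangle inequality, this is at most $\kappa(\alpha)L$. □

For arbitrary signals, we have such a reflection only near the zero set of $h_{a,b}$. Closer to $a$ and $b$, we will replace the kernel by a product of two functions of one variable. Lemma 10 allows us to join the two descriptions.

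**Proof of theorem 6.ii** Let $\alpha\geq4$. By (7), it suffices to show that $\log|K(a,b)|\leq\kappa(\alpha)L+O(\alpha)$ for all $a,b$. By lemma 4.ii, we may assume

$$|K(a,b)|>2\mathrm e^{\lambda\alpha^2/16}.\tag{8}$$

Write $\langle z\rangle:=\operatorname{dist}(\Re z,\alpha\mathbb Z)$ and $h:=h_{a,b}$.

*Step 1: the position of $a$ and $b$.* Since $\pi t(1-t)\leq\sin\pi t$, the maximum principle gives

$$\Psi(s+\mathrm it)\leq\Psi_0(s):=\frac{s(\alpha-s)}4+W_0(s),\qquad W_0(s):=\frac{\cosh(\pi(s-\alpha/2))}{4\pi\cosh(\pi\alpha/2)}\leq\frac1{4\pi}.$$

Choose $d\in[0,\alpha)$ congruent to $\Re(b-a)$, and let $r:=|d-\alpha/2|$. Lemma 10 and (8) imply $r^2<4W_0(d)$. This first gives $r<0.57$. Inserting that bound gives $r^2<\cosh(0.57\pi)/(\pi\cosh2\pi)$, so $r<0.07$. In particular, $p:=1-d/\alpha$ lies in $[0.48,0.52]$.

*Step 2: a reflection.* In this step we use coordinates in which $a=0$ and $\Re b=d$. By (4), on the strip $0.3\leq s\leq d-0.3$ we have

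$$h=p\,(d/2-\Re\xi),\qquad\xi(z):=z+\frac1{2\pi p}\sum_\nu\pm\log(1-q_\nu(z)).$$

Here $\nu$ runs through $\alpha\mathbb Z$, with sign $+$, and through $b+\alpha\mathbb Z$, with sign $-$. We put $q_\nu:=\mathrm e^{-2\pi(z-\nu)}$ if $\nu$ lies to the left of the strip, and $q_\nu:=\mathrm e^{2\pi(z-\nu)}$ otherwise. Consecutive real parts of the points $\nu$ differ by more than $1.9$, so

$$\sum_\nu|q_\nu|\leq\frac{\mathrm e^{-0.6\pi}+\mathrm e^{-3.2\pi}}{1-\mathrm e^{-3.8\pi}}<0.152.$$

Consequently, $|\xi(z)-z|<0.06$ and $|\xi'-1|<0.38$. Thus $\xi$ is injective on the strip and commutes with translation by $\mathrm i$. By the contraction principle, its image contains the strip $0.36\leq\Re\xi\leq d-0.36$.

The substitution $z\mapsto-z$, $d\mapsto\alpha-d$ gives such a coordinate on the other strip between $a$ and $b$. The number $\eta_0:=pd/2=d(\alpha-d)/(2\alpha)>0.49$ is the same for both strips. Put

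$$\eta_1:=\eta_0-0.21,\qquad\eta_2:=\eta_0-0.19.$$

Since $0.19/0.52>0.36$, each strip contains an annulus on which $h$ runs from $\eta_2$ to $-\eta_2$. By the maximum principle on the two remaining regions, these annuli make up all of $\{|h|\leq\eta_2\}$.

On a neighbourhood of this set, the map $\xi\mapsto d-\bar\xi$ and its counterpart in the second strip define an anticonformal involution $R$. It fixes $\{h=0\}$ pointwise and satisfies $h\circ R=-h$. For $|\eta|\leq\eta_2$, let $\omega_\eta$ be $|\nabla h|$ times arc length on $\{h=\eta\}$. It has mass $p+(1-p)=1$, and $R$ carries it to $\omega_{-\eta}$. Since $r/2+0.06<0.1$ and $0.21/0.48+0.06<1/2$, we have

$$\langle z-a\rangle,\ \langle z-b\rangle\in[\alpha/4-0.1,\alpha/4+0.1]\qquad\text{if }h(z)=0,\tag{9}$$

$$\langle z-a\rangle,\ \langle Rz-b\rangle\leq1/2\qquad\text{if }\eta_1\leq h(z)\leq\eta_2.\tag{10}$$

*Step 3: barriers.* Define

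$$u(z):=\log|K(z,b)|-\tfrac12\log|K(a,b)|,\qquad v(z):=\log|K(a,z)|-\tfrac12\log|K(a,b)|,$$

$$B_a(z):=\lambda\Big(\frac{\alpha^2}{80}-\frac{\langle z-a\rangle^2}2\Big),\qquad B_b(z):=\lambda\Big(\frac{\alpha^2}{80}-\frac{\langle z-b\rangle^2}2\Big).$$

The functions $U:=\max\{u,B_a\}$ and $V:=\max\{v,B_b\}$ are continuous. By (9), their Laplacians are at least $-\lambda$ near $\{h\geq0\}$ and $\{h\leq0\}$, respectively. Lemma 10 and (8) give

$$u(z)\leq1+\lambda\Big(\Psi_0(\langle z-b\rangle)-\frac{\alpha^2}{32}\Big),\qquad v(z)\leq1+\lambda\Big(\Psi_0(\langle z-a\rangle)-\frac{\alpha^2}{32}\Big).\tag{11}$$

For $|s-\alpha/4|\leq0.1$, we have $W_0(s)<0.005$ and

$$\Psi_0(s)-\frac{\alpha^2}{32}+\frac{\alpha^2}{80}-\frac{s^2}2\leq-\frac{\alpha^2}{320}+\frac\alpha{80}-0.0075+W_0(s)<0.$$

Also $s^2/2\geq\alpha^2/80$ in this range. So (9) and (11) imply

$$U+B_b\leq1,\qquad B_a+V\leq1\qquad\text{on }\{h=0\}.\tag{12}$$

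For $0\leq s\leq1/2$, we have $s^2/2\leq\alpha^2/80$ and

$$\Psi_0(s)-\frac{\alpha^2}{32}-\frac{\alpha^2}{80}+\frac{s^2}2\leq\frac\alpha8+\frac1{16}+\frac1{4\pi}-\frac{7\alpha^2}{160}<0.$$

So (10) and (11) imply that, on $\{\eta_1\leq h\leq\eta_2\}$,

$$v\leq B_a+1,\qquad u\circ R\leq B_b\circ R+1,\qquad B:=B_a+B_b\circ R\geq0.\tag{13}$$

*Step 4: comparison with a product.* Near $\{0\leq h\leq\eta_2\}$, define the continuous function

$$\Phi(z):=\max\big\{\log|H(z,Rz)|,\ U(z)+B_b(Rz),\ B_a(z)+V(Rz)\big\}.$$

Let $J$ be the modulus of the Jacobian determinant of $R$. As $R$ is anticonformal, $\Delta\Phi\geq-\lambda(1+J)$. By (6) and (12), $\Phi\leq1$ on $\{h=0\}$.

Plücker's identity reads

$$K(a,b)K(z,w)=K(z,b)K(a,w)-K(w,b)K(a,z).$$

Together with (7) and (13), it shows that on $\{\eta_1\leq h\leq\eta_2\}$,

$$\big||H(z,Rz)|-\mathrm e^{u(z)+v(Rz)}\big|\leq1+\mathrm e^{u(Rz)+v(z)}\leq9\mathrm e^{B(z)}.$$

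Replacing the first entry of the maximum defining $\Phi$ by $u+v\circ R$ turns $\Phi$ into $U+V\circ R$. Both maxima are at least $B$. Therefore

$$|\Phi-U-V\circ R|\leq\log10\qquad\text{on }\{\eta_1\leq h\leq\eta_2\}.\tag{14}$$

*Step 5: Green's identity.* Let $\chi$ be the continuous function that vanishes on $(-\infty,\eta_1]$, is affine on $[\eta_1,\eta_2]$, and is the identity on $[\eta_2,\infty)$. With $h_+:=\max\{h,0\}$, both $\chi(h)$ and $h_+-\chi(h)$ are non-negative, and

$$\Delta\chi(h)=\mu-\delta_a,\qquad\Delta(h_+-\chi(h))=\omega_0-\mu,\qquad\mu:=\frac{\eta_2\omega_{\eta_1}-\eta_1\omega_{\eta_2}}{\eta_2-\eta_1}.$$

We integrate the lower bounds for $\Delta U$, $\Delta V$ and $\Delta\Phi$ against $\chi(h)$, $\chi(-h)$ and $h_+-\chi(h)$, respectively. Changing variables by $R$ where needed, we obtain

$$\begin{aligned}
U(a)&\leq\int U\,\mathrm d\mu+\lambda\int_{\mathbb T}\chi(h),\\
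V(b)&\leq\int V\circ R\,\mathrm d\mu+\lambda\int_{\mathbb T}\chi(-h),\\
\int\Phi\,\mathrm d\mu&\leq\int\Phi\,\mathrm d\omega_0+\lambda\int_{\mathbb T}\big(|h|-\chi(|h|)\big).
\end{aligned}$$

The total variation of $\mu$ is $50(\eta_1+\eta_2)\leq13\alpha$. Adding the three inequalities and using (14) gives

$$\log|K(a,b)|=u(a)+v(b)\leq U(a)+V(b)\leq1+13\alpha\log10+\lambda\int_{\mathbb T}|h|.$$

By lemma 4.i, the last term is at most $\kappa(\alpha)L$. □

## III. Windows of fixed width

The Gaussians in remark 5 of [3] are cut off on one side, and their width does not depend on $L$. For windows of this kind, an elementary argument turns theorem 7 of [3] into a two-sided estimate.

**Theorem 11** *Let $\phi:\mathbb N_0\to(0,\infty)$ satisfy $\phi(\ell+1)/\phi(\ell)\to q\in[0,1)$. Assume that $P(\zeta):=\phi(0)+\sum_{\ell\geq1}\phi(\ell)q^\ell\zeta^\ell$ has no zero on the unit circle. Let $\boldsymbol\phi_L:=(\phi(0),\dots,\phi(L-1))$. Then there is $C_\phi$ such that for all sufficiently large $L=2N+1$,*

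$$C_\phi^{-1}\frac{\sqrt L}{\phi(N)}\leq c_L(\boldsymbol\phi_L)\leq C_\phi\frac{\sqrt L}{\phi(N)}.$$

**Proof** Implied constants may now depend on $\phi$. Write $A:=A_{\boldsymbol\phi_L\boldsymbol\phi_L^*}$ and $\zeta:=\mathrm e^{-2\pi\mathrm ij/L}$. We have $|A(j,-k)|=|A(j,k)|$, and for $0\leq k\leq N$,

$$A(j,k)=\zeta^k\sum_{\ell=0}^{L-1-k}\phi(\ell)\phi(\ell+k)\zeta^\ell+\sum_{\ell=0}^{k-1}\phi(\ell)\phi(\ell+L-k)\zeta^\ell.$$

By dominated convergence, as $k\to\infty$ and uniformly in $j$ and $L>2k$,

$$A(j,k)=\phi(k)\big(\zeta^kP(\zeta)+o(1)\big)+\phi(L-k)\big(P(\zeta)+o(1)\big).$$

For large $k$, we also have $\phi(L-k)\leq\frac{1+q}2\phi(k)$. So there is $k_0$, independent of $L$, such that

$$|A(j,k)|\asymp\phi(k)\geq\phi(N),\qquad k_0\leq k\leq N.\tag{15}$$

For the signals $\boldsymbol\delta_0\pm\boldsymbol\delta_N$ of [3], the function $A_Z$ is supported on $k=\pm N$. Lemma 1 and (15) give the lower bound.

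For the upper bound, fix $0\leq k<k_0$. As $L\to\infty$, the difference between $A(j,k)$ and $\zeta^k\sum_{\ell\geq0}\phi(\ell)\phi(\ell+k)\zeta^\ell$ tends to zero uniformly in $j$. This series defines a non-zero analytic function near the closed unit disc, so it has finitely many zeros on the circle. Hence there is $\delta>0$ such that, for large $L$, at most $L/4$ pairs $(j,k)$ with $|k|<k_0$ satisfy $|A(j,k)|<\delta$.

Now let $Z=\mathbf x\mathbf x^*-\mathbf y\mathbf y^*$ be arbitrary. Each $A_Z(j,k)$ is the trace of $Z$ times a unitary matrix. As $Z$ has rank at most two, $|A_Z(j,k)|^2\leq2\|Z\|_{\mathrm F}^2$. The exceptional pairs thus carry at most half of $\sum|A_Z|^2=L\|Z\|_{\mathrm F}^2$. On all other pairs, $|A|\gtrsim\phi(N)$. Lemma 1 yields

$$\|M_{\boldsymbol\phi_L}[\mathbf x]-M_{\boldsymbol\phi_L}[\mathbf y]\|_{\mathrm F}^2\gtrsim L^{-1}\phi(N)^2\|Z\|_{\mathrm F}^2.\qquad\square$$

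**Example 12** For the window $\phi(\ell)=\mathrm e^{-\pi(\ell-f)^2/f^2}$ of [3], with a fixed sampling rate $f$, we have $q=0$ and $P=\phi(0)$. For large odd $L$, therefore,

$$c_L(\boldsymbol\phi_L)\asymp\sqrt L\,\exp\Big(\pi\Big(\frac{L-1}{2f}-1\Big)^2\Big).$$

For $\phi(\ell)=\mathrm e^{-\gamma\ell}$ with $\gamma>0$, we have $P(\zeta)=(1-\mathrm e^{-2\gamma}\zeta)^{-1}$, and so $c_L(\boldsymbol\phi_L)\asymp\sqrt L\,\mathrm e^{\gamma L/2}$ for large odd $L$. The rate $\gamma/2$ produced by the proof in [3] thus cannot be raised under the decay hypothesis alone.
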